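# Learning from Untrusted Batches under Communication Constraints: Optimal Rates for Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $m$ terminals holds $n$ i.i.d. samples from an unknown distribution on $k$ symbols and sends $l$ bits to a decoder, and that an adversary rewrites a fraction $\gamma$ of the messages. We determine the minimax $\ell_1$ risk of non-interactive protocols up to universal constants. The result covers all $n$, $k$ and $l$, provided that $\gamma$ is below a constant and $m$ exceeds the minimum needed for nontrivial estimation by a logarithmic factor. For $\gamma>0$, the rate was previously known only for unlimited messages or, up to logarithms, for one sample per terminal. The protocol combines block compression and hashed counts with a decoder that fits characteristic functions. The converse rests on an entropy inequality for two Poisson laws. We also prove the lower bound conjectured by Acharya, Sun and Zhang for identity testing from corrupted $l$-bit messages.

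## I. Introduction

In federated learning, a user contributes a batch of data, can upload only a short description of it, and may be dishonest. Batches and short messages have opposite effects on robustness. If whole batches of size $n$ are uploaded, corrupting a fraction $\gamma$ of the users costs only $\gamma/\sqrt n$ in total variation [1]. If each user describes a single sample with $l\le\log_2k$ bits, the cost rises to $\gamma\sqrt{k/2^l}$ [2].

We ask how much of the protection given by batches survives compression. The direct approaches do not answer this. Uploading a few raw samples gives an error that does not decrease with $n$. Assigning each part of the alphabet to its own terminals lets the adversary take over a part completely.

### A. Our Contributions

We show that the minimax risk has order
$$\frac{\sqrt{k/m}+\gamma}{\sqrt{n_{\rm eff}}},\qquad n_{\rm eff}=\min\Big\{n,\ \frac{2^ln}{k},\ \frac{l}{\log_2(1+k/n)}\Big\},\tag{1}$$
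with no logarithmic gap. For example, with one bit per terminal the adversary's effect is $\gamma\sqrt{k/n}$, which vanishes as the batches grow.

For the upper bound, we design messages from which the decoder can extract nearly independent bits. Fitting their characteristic function gives an error linear in $\gamma$, even when $m<k$.

For the lower bound, the obstacle is that a terminal might report symbols that it saw unusually often, and these carry much information per bit. We hide the parameters among more frequent decoy symbols, which make such reports inefficient.

We also close the gap in robust identity testing that was left open in [2].

### B. Comparisons with Related Works

Learning from untrusted batches was introduced by Qiao and Valiant [1], and efficient algorithms followed in [3], [4]. These works do not limit communication. Without corruption, communication-constrained estimation was studied for $n=1$ in [5], [6], and for general $n$, up to logarithmic factors, in [7], [8]. The closest work is that of Acharya, Sun and Zhang [2], which has both constraints but takes $n=1$. Related questions under local privacy appear in [9], [10].

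Our proofs use several known ideas.

- The block compression is a version of domain compression [11], made uniform over all distributions by the small-ball method [12].
- Hashing a quantized value is a form of binning [13].
- Empirical characteristic functions were used for robust mean estimation in [14].
- The converse uses the Fisher information method of [6] and the coupling attack of [2].
- Limiting bin loads before applying a transportation inequality appears in [15], where the cut is at the maximal load and costs logarithms.
- Masking light symbols by heavy ones is familiar from closeness testing [16].

### C. Problem Formulation

We write $a\preceq b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\preceq b\preceq a$. For a vector $x$, put $x(A)=\sum_{u\in A}x_u$, and let $x_A$ be its restriction to $A$. The simplex on $[k]$, $k\ge2$, is $\Delta_k$.

Terminal $j\in[m]$ observes $n$ i.i.d. samples from $p\in\Delta_k$, independently of the other terminals. It computes $Y_j\in\{0,1\}^l$, $l\ge1$, from its samples and public randomness $U$. Private coins can be included in $U$. The decoder receives $U$ and a sequence $\tilde Y$ that differs from $Y=(Y_j)_j$ in at most $\gamma m$ messages. The minimax risk is
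$$R(m,n,k,l,\gamma)=\inf_{\text{protocols}}\ \sup_{p\in\Delta_k}\ \mathbb E\Big[\sup_{\tilde Y:\,d_H(Y,\tilde Y)\le\gamma m}\|\hat p(\tilde Y,U)-p\|_1\Big].$$
The adversary thus knows the distribution, the samples and all coins.

## II. Main Results

Let $n_{\rm eff}$ be the effective batch size in (1), and put
$$\eta=\sqrt{k/m}+\gamma,\qquad d_*=\max\Big\{1,\ \min\Big\{n,\,k,\,\frac{l}{\log_2(2+k/n)}\Big\}\Big\}.$$

**Theorem 1.** *There are universal constants $\gamma_0,C_0>0$ such that, if $\gamma\le\gamma_0$ and*
$$md_*\ge C_0k\log(nk),\tag{2}$$
*then*
$$R(m,n,k,l,\gamma)\asymp\min\{1,\ \eta/\sqrt{n_{\rm eff}}\}.$$
*The lower bound needs neither condition.*

The two bounds are proved in Sections IV and V.

Condition (2) is within a logarithm of what nontrivial estimation requires. If $k\ge n$, then $n_{\rm eff}\preceq d_*$, so the risk is of constant order when $md_*\le k$. If $k<n$, then $d_*\asymp\min\{l,k\}$, and order $k$ bits are needed just to name a distribution to constant accuracy.

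For testing, take $n=1$ and $2^l\le k$. Let $\varepsilon_*$ be the smallest total variation radius at which identity to every reference distribution can be tested with error probability below $1/10$ under every attack.

**Theorem 2.**
$$\varepsilon_*\asymp\min\Big\{1,\ \sqrt{\frac{k}{2^{l/2}m}}+\sqrt{\frac k{2^l}}\Big(\gamma+\sqrt{\frac{2^l\gamma}{m}}+\Big(\frac{2^l\gamma^2}{m}\Big)^{1/4}\Big)\Big\}.$$

Theorem 9 of [2] gives this upper bound, and the lower bound without the last term. Its authors conjectured that the upper bound is tight. Appendix C supplies the missing term.

### A. Phase Transitions in the Effective Batch Size

| Regime | Order of $n_{\rm eff}$ |
|---|---|
| $n\le k/2^l$ | $2^ln/k$ |
| $k/2^l<n<k$ | $\min\{n,\ l/\log(1+k/n)\}$ |
| $n\ge k$ | $n\min\{l,k\}/k$ |

In every regime, corruption begins to dominate at $\gamma\asymp\sqrt{k/m}$. For $n\ge k$, order $k$ bits already give the unconstrained rate, although an exact histogram needs order $k\log(1+n/k)$ bits.

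### B. Comparisons with Previous Results

*Remark 1.* For large $l$, Theorem 1 gives the untrusted-batch rate $\sqrt{k/(mn)}+\gamma/\sqrt n$ [1], [4]. For $n=1$, our proof does not need (2), and it removes the logarithmic factors from Theorem 8 of [2].

*Remark 2.* As in [2], the protocols are non-interactive. Our lower bound does not cover interaction, and we make no claim about the running time of the decoder.

## III. Preliminary Results for the Proof

The lemmas of this section are proved in Appendix A. The standard concentration and information inequalities that we use can be found in [17].

### A. Block Designs

**Lemma 1.** *There is a constant $C_1$, divisible by $96$, with the following property. For every $b\ge1$ and $G=C_1b$, there are sets $A_1,\dots,A_G\subseteq[b]$ such that each $x\in\mathbb R^b$ satisfies $|x(A_g)|\ge\|x\|_2/4$ for at least $G/12$ indices $g$.*

For $1\le d\le k$, a *$d$-block design* partitions $[k]$ into blocks $B_1,\dots,B_d$ whose sizes differ by at most one. Embed each block in $[b]$, where $b=\lceil k/d\rceil$, and let $A_{g,i}$ be the part of $B_i$ that falls in $A_g$.

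Let $\mathcal G$ contain at least $23G/24$ indices. For each block, at least $G/24$ of them satisfy the inequality of Lemma 1. Summing over $g\in\mathcal G$ gives, for all $x\in\mathbb R^k$ and $w_i\ge0$,
$$\sum_iw_i\|x_{B_i}\|_2\le96\max_{g\in\mathcal G}\sum_iw_i|x(A_{g,i})|.\tag{3}$$

When $m\ge2G$, the design also forms $G$ disjoint groups of $m'=\lfloor m/(2G)\rfloor$ terminals, so $m'\ge m/(4G)\succeq md/k$. Put $\Gamma=384\gamma$. A group is *spoiled* if more than $\Gamma m'$ of its messages are changed. At most $G/96$ groups are spoiled.

Let $\operatorname{tmax}_ga_g$ be the maximum that remains after deleting the $G/48$ largest values. Suppose $a_g^*\ge0$ for all $g$, and $a_g\le a_g^*$ for all unspoiled $g$. By Markov's inequality,
$$\operatorname{tmax}_ga_g\le\min\Big\{\max_ga_g^*,\ \frac{96}G\sum_ga_g^*\Big\}.\tag{4}$$

### B. Characteristic Functions

Write $\iota=\sqrt{-1}$. A vector of independent bits with means $\mu$ has characteristic function $\varphi_\mu(v)=\prod_i(1-\mu_i+\mu_ie^{\iota v_i})$.

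**Lemma 2.** *Suppose $\|v\|_\infty\le1$, $\sum_iv_i^2\mu_i\le1$, $\sum_iv_i^2\mu_i'\le1$, and $v_i(\mu_i-\mu_i')\ge0$ for all $i$. Then, for $T\ge2$,*
$$T\sup_{0\le t\le1/T}|\varphi_\mu(tv)-\varphi_{\mu'}(tv)|\ge\tfrac12\min\{T,\langle v,\mu-\mu'\rangle\}.$$

**Lemma 3.** *Let $Z_1,\dots,Z_s$ be i.i.d. bounded random vectors, let $V$ be a bounded set, and put*
$$\Psi=T\sup_{v\in V}\Big|\frac1s\sum_je^{\iota\langle v,Z_j\rangle/T}-\mathbb Ee^{\iota\langle v,Z_1\rangle/T}\Big|.$$
*With independent uniform signs $\sigma_j$, and for every $a>0$,*
$$\mathbb E\Psi\preceq\mathbb E\sup_{v\in V}\Big|\Big\langle v,\frac1s\sum_j\sigma_j(Z_j-\mathbb EZ_j)\Big\rangle\Big|,\qquad \mathbb P[\Psi>\mathbb E\Psi+aT]\le e^{-a^2s/2}.$$
*Changing at most $\Gamma s$ vectors changes $\Psi$ by at most $2\Gamma T$.*

### C. Square Roots of Poisson Counts

**Lemma 4.** *There are constants $c_0,c_1,C_2>0$ and an integer $M$ such that the following holds for $N\sim{\rm Poi}(\lambda)$, $\lambda\ge1$, and every integer $a\ge1$.*

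1. *We have $\mathbb P[\lfloor\sqrt N\rfloor=\lfloor\sqrt\lambda\rfloor]\ge c_0$. If $|a-\sqrt\lambda|>C_2$, then $\mathbb P[\lfloor\sqrt N\rfloor=a]\le c_0/2$.*
2. *Let $F_a(\lambda)=\frac12+\frac1{2M}\mathbb P[a\le\lfloor\sqrt N\rfloor<a+M]$. If $\lambda'\ge1$ and both $\sqrt\lambda$ and $\sqrt{\lambda'}$ are within $C_2$ of $a$, then $|F_a(\lambda)-F_a(\lambda')|\ge c_1|\sqrt\lambda-\sqrt{\lambda'}|$.*

## IV. Upper Bounds

The protocol has two parts. The first shrinks the alphabet, and the second uses the batch.

**Lemma 5.** *Let $2\le k'\le k$. Take $G$ and $m'$ from a $(k'-1)$-block design, and suppose $m\ge2G$. Then*
$$R(m,n,k,l,\gamma)\preceq\sqrt{k/k'}\;R(m',n,k',l,\Gamma).$$

*Proof.* Group $g$ maps samples in $A_{g,i}$ to $i$, and all other samples to $k'$. This turns a distribution $q$ into $q^{(g)}\in\Delta_{k'}$. The group runs a protocol for $k'$ symbols and obtains $\hat p^{(g)}$. Let $e_g$ be its largest error over all changes of at most $\Gamma m'$ messages.

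Output a $q\in\Delta_k$ minimizing $\operatorname{tmax}_g\|q^{(g)}-\hat p^{(g)}\|_1$. By (4), the objective at $p$, and hence at $q$, is at most $e=96G^{-1}\sum_ge_g$. So $\|p^{(g)}-q^{(g)}\|_1\le2e$ for at least $23G/24$ groups. Now (3) with $w_i=\sqrt b$ gives $\|p-q\|_1\le192\sqrt b\,e$. Take expectations. ∎

**Lemma 6.** *There are constants $n_0\ge2$ and $\gamma_1,C_3>0$ such that the following holds. Let $n\ge n_0$ and $\gamma\le\gamma_1$. Let $d$ be an integer with $1\le d\le\min\{l,k,n\}$ and $md\ge C_3k\log(nk)$.*

(a) *We have $R\preceq\eta\sqrt{k/(nd)}$.*

(b) *If also $k\ge n$ and $d\log_2(6k/n)\le l$, then $R\preceq\eta/\sqrt d$.*

*Proof of the upper bound in Theorem 1.* We always have $R\le2$. There are four cases.

1. **$n<n_0$.** Use Lemma 5 with $k'=\min\{k,2^l\}$, and let each terminal send its first mapped sample. The empirical distribution has risk at most $\sqrt{k'/m'}+2\Gamma\preceq\eta$. Hence $R\preceq\eta\sqrt{k/k'}$, and this bound is trivial if $m<2G$. It suffices because $n_{\rm eff}\le n_0k'/k$.
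2. **$n\ge n_0$, and $k\le n$ or $l\le2$.** Use Lemma 6(a) with $d=\min\{l,k,n\}\ge d_*$. Here $n_{\rm eff}\le4nd/k$.
3. **$k>n\ge n_0$ and $2^l\ge6k/n$.** Use Lemma 6(b) with $d=\min\{n,\lfloor l/\log_2(6k/n)\rfloor\}$. Here $d\succeq d_*\succeq n_{\rm eff}$.
4. **$k>n\ge n_0$ and $8\le2^l<6k/n$.** Use Lemma 5 with $k'=\lfloor2^ln/6\rfloor\ge n$. Since $d_*\preceq1$, condition (2) gives $m'\ge C_3k'\log(nk')$. Lemma 6(b) with $d=1$ then yields $R\preceq\eta\sqrt{k/(2^ln)}$. ∎

It remains to prove Lemma 6.

### A. The Estimation Protocol

**Preparation.** Take a $d$-block design whose partition is uniformly random and public. Put $T=C_T(1+\sqrt{k/m})$. Since $k/m\le d$, we have $T\le2C_T\sqrt d$. The constants are chosen in this order: $C_T\ge2$, a small $\alpha_0$, then $n_0$, and finally $\gamma_1$ and $C_3$.

Each terminal draws $\nu\sim{\rm Poi}(n/2)$ and uses its first $\nu$ samples. If $\nu>n$, it sends the zero message. For the analysis, we compare it with a *Poisson terminal*, which always has $\nu$ samples.

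Let $f$ be a function of the message and the coins, with $|f|\le1$. Let $e(p)$ be the difference between its expectations for the two kinds of terminal. Only the event $\nu>n$ contributes, and there the real message does not depend on $p$. Since $\|p^{\otimes\nu}-q^{\otimes\nu}\|_1\le\nu\|p-q\|_1$,
$$|e(p)-e(q)|\le\delta_n\|p-q\|_1,\qquad\delta_n=\mathbb E[\nu1_{\nu>n}]\le ne^{-n/6}.\tag{5}$$
If the terminal only records the cell of a partition in which each sample falls, then $p$ and $q$ in (5) may be replaced by the induced distributions.

**Hashed counts.** A terminal in group $g$ counts its samples in $A_{g,i}$ and adds an independent ${\rm Poi}(1)$ variable, obtaining $N_i$. For a Poisson terminal, the $N_i$ are independent Poisson variables with means
$$\lambda_{g,i}(p)=1+np(A_{g,i})/2.$$
It sends the $d$ bits $y_i=h_i(\lfloor\sqrt{N_i}\rfloor)$. The $h_i$ are public, uniformly random binary functions, independent across blocks and terminals.

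For $a\in[n]$, define the bit $Z_{i,a}=1\{y_i=h_i(a+\xi_i)\}$. Here the $\xi_i$ are further independent public coins of the terminal, uniform on $\{0,\dots,M-1\}$. For a Poisson terminal, $Z_{i,a}$ has mean $F_a(\lambda_{g,i}(p))$, and bits from different blocks are independent.

**Reported symbols, for part (b) only.** Another $\lfloor m/2\rfloor$ terminals form group $0$. Each has its own public set $W$, containing every symbol independently with probability $\alpha=\alpha_0d/n$. Let $Z\in\{0,1\}^k$ indicate the symbols of $W$ that occur among its $\nu$ samples. For a Poisson terminal, these bits are independent, with means
$$\mu_u(p)=\alpha(1-e^{-np_u/2}),\qquad\sum_u\mu_u(p)\le\alpha_0d/2.$$
An *overflow* occurs if $\|Z\|_1>d$ or $|W|>\lceil dk/n\rceil$. The terminal sends $Z$, or the zero vector on overflow. Given $W$, the number of possible messages is at most $(e\lceil dk/n\rceil/d)^d\le(6k/n)^d\le2^l$.

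**Decoding.** For each group $g\ge1$ and block $i$, let $\hat a_{g,i}\in[n]$ maximize the fraction of received messages with $y_i=h_i(a)$. Let $\hat\varphi_g$ be the empirical characteristic function of the vectors $(Z_{i,\hat a_{g,i}})_{i\le d}$ computed from the received messages.

Let $\varphi_{g,q}$ be the characteristic function of this vector for an honest real terminal with source $q$, treating the partition and $\hat a$ as fixed. Define $\hat\varphi_0$ and $\varphi_{0,q}$ in the same way from the vectors sent by group $0$. Put
$$D_g(q)=T\sup_{\|v\|_2\le1}|(\hat\varphi_g-\varphi_{g,q})(v/T)|,\qquad D_0(q)=T\sup_{\|v\|_\infty\le d^{-1/2}}|(\hat\varphi_0-\varphi_{0,q})(v/T)|.$$
For $g\ge1$, set $D_g(q)=\infty$ instead if $|\sqrt{\lambda_{g,i}(q)}-\hat a_{g,i}|>C_2$ for some $i$. In part (a), set $D_0=0$. The decoder outputs a minimizer $q\in\Delta_k$ of the lower semicontinuous function
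$$\Phi(q)=\max\{D_0(q),\ \operatorname{tmax}_{g\ge1}D_g(q)\}.$$

### B. Error Analysis

**Step 1: the true distribution fits.** Condition on the partition. For $g\ge1$, let $\Psi_g$ be the quantity in Lemma 3 for the honest vectors
$$\big(Z_{i,a}:\ i\in[d],\ a\in[n],\ |a-\sqrt{\lambda_{g,i}(p)}|\le C_2\big),$$
with $V$ the Euclidean unit ball. These vectors have $O(d)$ coordinates, so $\mathbb E\Psi_g\preceq\sqrt{d/m'}\preceq\sqrt{k/m}$.

Define $\Psi_0$ from the honest messages of group $0$ and $V=\{\|v\|_\infty\le d^{-1/2}\}$, with $\Psi_0=0$ in part (a). Coordinate $u$ of such a message has variance at most $\mu_u(p)$. Hence
$$\mathbb E\Psi_0\preceq d^{-1/2}\sum_u\sqrt{\mu_u(p)/m}\preceq\sqrt{k/m}.$$
These constants do not depend on $C_T$ or on $\alpha_0\le1$.

Let $\mathcal E$ be the event that $\Psi_g\le\mathbb E\Psi_g+T/100$ for all $g\ge0$, and that all $Gdn$ honest frequencies of $\{y_i=h_i(a)\}$ are within $c_0/40$ of their means. Recall that $Gd\preceq k$ and $m'\succeq C_3\log(nk)$. For large $C_3$, Lemma 3 and Hoeffding's inequality give
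$$\mathbb P[\mathcal E^c]\preceq kn\,e^{-cm'}\preceq(nm')^{-1/2}\preceq\sqrt{k/(mnd)}.\tag{6}$$

For a Poisson terminal, $\mathbb P[y_i=h_i(a)]=\frac12+\frac12\mathbb P[\lfloor\sqrt{N_i}\rfloor=a]$. By Lemma 4, the value $a=\lfloor\sqrt{\lambda_{g,i}(p)}\rfloor$ beats every $a$ farther than $C_2$ from $\sqrt{\lambda_{g,i}(p)}$ by at least $c_0/4$. On $\mathcal E$, the received frequencies in an unspoiled group are within $c_0/40+\delta_n+\Gamma<c_0/8$ of these probabilities.

So in an unspoiled group every $\hat a_{g,i}$ is within $C_2$ of $\sqrt{\lambda_{g,i}(p)}$. The supremum defining $\Psi_g$ covers all such choices of $\hat a$, which gives $D_g(p)\le\Psi_g+2\Gamma T$. The same bound holds for $g=0$.

Take $C_T$ large and $\gamma_1$ small. By (4), on $\mathcal E$ and under every attack,
$$\Phi(q)\le\Phi(p)\le\min\{T/10,\ \Phi^*\},\qquad\Phi^*=\Psi_0+\frac{96}G\sum_{g\ge1}\Psi_g+192\,\Gamma T.\tag{7}$$
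Given any partition, $\mathbb E\Phi^*\preceq\eta$. In the next two steps we work on $\mathcal E$ and write $x=p-q$ and $\Phi=\Phi(p)$.

**Step 2: what the hashed counts determine.** At least $23G/24$ groups have both $D_g(p)\le\Phi$ and $D_g(q)\le\Phi$. Fix one, and put
$$\Delta^2=\sum_i\Big(\sqrt{\lambda_{g,i}(p)}-\sqrt{\lambda_{g,i}(q)}\Big)^2.$$
The two square roots are at least $1$ and differ by at most $2C_2$, so they have the same order. By Cauchy–Schwarz, for all $w_i\ge0$,
$$\sum_iw_i|x(A_{g,i})|\preceq\frac\Delta n\Big(\sum_iw_i^2\big(1+np(B_i)\big)\Big)^{1/2}.\tag{8}$$
Take $w_i=1$ and use $d\le n$. The distributions induced by $p$ and $q$ on the sets $A_{g,i}$ and their common complement are then at $\ell_1$ distance $O(\min\{1,\Delta/\sqrt n\})$.

Let $\mu,\mu'$ be the means of $(Z_{i,\hat a_{g,i}})_i$ for Poisson terminals with sources $p,q$. Lemma 4 gives $\|\mu-\mu'\|_2\ge c_1\Delta$. Apply Lemma 2 with the unit vector in the direction $\mu-\mu'$, and use (5) to pass to real terminals:
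$$\tfrac12\min\{T,c_1\Delta\}\le2\Phi+CT\delta_n\min\{1,\Delta/\sqrt n\}.$$
Since $T\le2C_T\sqrt n$, the last term is at most half the left side when $n_0$ is large. Thus $\min\{T,c_1\Delta\}\le8\Phi<T$, and $\Delta\preceq\Phi$.

For $S\subseteq[k]$, now take $w_i=|S\cap B_i|^{1/2}$ in (3) and (8). We obtain
$$\|x_S\|_1\le\sum_iw_i\|x_{B_i}\|_2\preceq\frac{\Phi\,\omega_S}n,\qquad\omega_S^2=\sum_i|S\cap B_i|\big(1+np(B_i)\big).\tag{9}$$
For $S=[k]$, we have $\omega_S^2\le b(d+n)\preceq kn/d$. Together with (6) and (7), this proves part (a).

**Step 3: what the reported symbols determine.** We first bound the effect of overflow. For $|f|\le1$ and a Poisson terminal, consider
$$\mathbb E\big[(f(0)-f(Z))1_{\rm overflow}\big]$$
as a multilinear function of the probabilities $o_u=1-e^{-np_u/2}$ that the symbols occur.

Whether $u$ occurs can affect the integrand only if $u\in W$ and the other symbols contribute at least $d$ to $\|Z\|_1$ or at least $\lceil dk/n\rceil$ to $|W|$. A sum of independent bits with mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. So each partial derivative has modulus at most $8\alpha(e\alpha_0)^d$ on the convex set $\{\sum_uo_u\le n/2\}$.

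Also $|o_u(p)-o_u(q)|\le n|x_u|/2$. Adding the contribution of (5), we get
$$\big|(\varphi_{0,p}-\varphi_{0,q})-(\varphi_{\mu(p)}-\varphi_{\mu(q)})\big|\le\zeta\|x\|_1,\qquad\zeta=4\alpha_0d(e\alpha_0)^d+\delta_n.\tag{10}$$
Choose $\alpha_0$ and then $n_0$ so that $\zeta\le\alpha_0/(128C_T)$ for all $d\ge1$.

Let $H=\{u:p_u>1/n\}$ and $L=\{u:q_u<p_u\le1/n\}$. The positive part of $x$ has mass $\|x\|_1/2$. Therefore $\|x_H\|_1\ge\|x\|_1/4$ or $x(L)\ge\|x\|_1/4$.

In the first case, (9) gives $\|x\|_1\preceq\Phi\omega_H/n$.

In the second case, take $v=d^{-1/2}1_L$. For $u\in L$ we have $\mu_u(p)-\mu_u(q)\ge\alpha nx_u/4$. Lemma 2 and (10) give
$$\tfrac12\min\{T,\ \alpha_0\sqrt d\,\|x\|_1/16\}\le2\Phi+T\zeta\|x\|_1.$$
Since $\|x\|_1\le2$ and $T\le2C_T\sqrt d$, the last term is at most half the left side. As $8\Phi<T$, it follows that $\|x\|_1\preceq\Phi/\sqrt d$.

Finally, $|H|\le n$, and two distinct symbols share a block with probability at most $1/d$. Hence
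$$\mathbb E\,\omega_H^2\le|H|+n(1+|H|/d)\preceq n^2/d.$$
In both cases $\|x\|_1\preceq\Phi^*(d^{-1/2}+\omega_H/n)$. Take the expectation given the partition, then average over the partition, and add (6). This proves part (b). ∎

## V. Lower Bounds

Put $K=k-1$. For $\theta\in[1,4]^K$, let $p_\theta$ be proportional to $(\theta_1,\dots,\theta_K,K)$. Then $\theta_i=Kp_\theta(i)/p_\theta(k)$ and $p_\theta(k)\ge1/5$, so $\|\theta-\theta'\|_1\le30K\|p_\theta-p_{\theta'}\|_1$. Projecting an estimate $\hat p$ onto this family gives $\hat\theta$ with
$$\|\hat\theta-\theta\|_1\le60K\|\hat p-p_\theta\|_1.\tag{11}$$

Fix $\epsilon\in(0,1]$. Under our prior, the coordinates of $\theta$ are independent. Each is, with equal probability, a *decoy* equal to $4$ or a *target* uniform on $[1,1+\epsilon]$.

### A. The Information in One Message

Write $\operatorname{Ent}(w)=\mathbb E[w\log w]-\mathbb Ew\log\mathbb Ew$. The next lemma is proved in Appendix B. It would be false without the decoy term $\operatorname{Ent}_1$, as the indicator of one large count shows.

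**Lemma 7.** *Let $\lambda>0$ and $t\in[1,2]$. Let the subscripts $0$ and $1$ refer to $N\sim{\rm Poi}(t\lambda)$ and $N\sim{\rm Poi}(4\lambda)$. Every nonzero function $w=w(N)$ with values in $[0,1]$ satisfies*
$$\frac{\operatorname{Cov}_0(N,w)^2}{\mathbb E_0w}\preceq\frac{\operatorname{Ent}_0(w)+\operatorname{Ent}_1(w)}{\log(1+1/\lambda)}.$$

Fix $U$ and one terminal. Let $P_\theta$ be the law of its message, and let $I_i(\theta)$ be the Fisher information of $P_\theta$ about $\theta_i$. Let $\bar I_i(\theta_{-i})$ be the average of $I_i$ over $\theta_i\in[1,1+\epsilon]$.

**Lemma 8.** *Under the prior, $\sum_i\mathbb E\bar I_i\preceq n_{\rm eff}$.*

*Proof.* Put $\lambda=n/K$. Draw independent counts $N_i\sim{\rm Poi}(\lambda\theta_i)$ for $i\le K$, and $N_k\sim{\rm Poi}(n)$. If there are at least $n$ samples, order them at random and apply the encoder to the first $n$. Otherwise output a new symbol. Call the output $Y$.

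The total count has mean at least $2n$, so the encoder is applied with probability at least $1/2$. Given that event, $Y\sim P_\theta$. By the chain rule, the Fisher information $\tilde I_i$ of $Y$ is at least $I_i/2$. Since $\theta_i\ge1$,
$$\tilde I_i(\theta)\le\sum_y\frac{\operatorname{Cov}(N_i,1_{Y=y})^2}{\mathbb P[Y=y]}.\tag{12}$$
We bound the sum over $i$ in three ways.

First, (12) is at most $\operatorname{Var}N_i\le4\lambda$, so $\sum_i\tilde I_i\le4n$.

Second, Bessel's inequality gives $\sum_i\operatorname{Cov}(N_i,1_{Y=y})^2\le4\lambda\,\mathbb P[Y=y]$. So $\sum_i\tilde I_i\le4\lambda(2^l+1)$.

Third, let $w_y(a)=\mathbb P[Y=y\mid N_i=a]$. This function does not depend on $\theta_i$. The mutual information between $N_i$ and $Y$ at parameter $\theta$ is $J_i(\theta)=\sum_y\operatorname{Ent}(w_y)$. For a target coordinate, Lemma 7 gives
$$\tilde I_i(\theta)\preceq\frac{J_i(\theta)+J_i(\theta^{i\to4})}{\log(1+1/\lambda)},$$
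where $\theta^{i\to4}$ has coordinate $i$ replaced by $4$. Targets and decoys are equally likely, so
$$\mathbb E\big[1_{i\text{ is a target}}\big(J_i(\theta)+J_i(\theta^{i\to4})\big)\big]=\mathbb EJ_i(\theta).$$
Independence of the counts gives $\sum_iJ_i(\theta)\le\log(2^l+1)$ for every $\theta$.

Since $\mathbb E\bar I_i=2\mathbb E[1_{i\text{ is a target}}I_i]$, these three bounds give the three terms of $n_{\rm eff}$. ∎

Suppose $\theta$ and $\theta'$ differ only in coordinate $i$, where both lie in $[1,1+\epsilon]$. Integrating the derivative of $\sqrt{P_\theta}$ and applying Cauchy–Schwarz gives
$$\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\|_2^2\le\epsilon^2\bar I_i/4.\tag{13}$$
Below we use the fact that this squared Hellinger distance is subadditive over products and dominates the squared total variation distance.

### B. Proof of the Lower Bound in Theorem 1

**The sampling term.** Let the adversary do nothing. Write a target coordinate as $\theta_i=t+\sigma\epsilon/2$, where $t$ is uniform on $[1,1+\epsilon/2]$ and $\sigma$ is a fair bit. Given $U$, $\theta_{-i}$ and $t$, the two-point bound shows that $\mathbb E|\hat\theta_i-\theta_i|\ge(\epsilon/4)(1-\mathrm{TV})$, where TV is the distance between the two laws of the full transcript.

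By (13), $\mathrm{TV}^2$ is at most $\epsilon^2/4$ times the sum of $\bar I_i$ over the terminals. Lemma 8 and Jensen's inequality yield
$$\mathbb E\|\hat\theta-\theta\|_1\ge\frac{K\epsilon}8\Big(1-C\epsilon\sqrt{mn_{\rm eff}/K}\Big).$$
Take $\epsilon=\min\{1,c\sqrt{K/(mn_{\rm eff})}\}$ with $c$ small. Then (11) gives $R\succeq\epsilon$.

**The corruption term.** Let $\gamma>0$. Draw $\theta$ from the prior, and form $\theta'$ by redrawing every target coordinate uniformly on $[1,1+\epsilon]$. Given the set of targets, apply the Efron–Stein inequality to $\sqrt{P_\theta(y)}$ and sum over $y$. With (13) and Lemma 8, this gives, for each terminal,
$$\mathbb E\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\|_2^2\preceq\epsilon^2n_{\rm eff}.$$
Given $(U,\theta,\theta')$, couple the two messages of each terminal maximally, independently across terminals. The resulting transcripts satisfy $\mathbb E\,d_H(Y,Y')\preceq m\epsilon\sqrt{n_{\rm eff}}$.

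Take $\epsilon=\min\{1,c\gamma/\sqrt{n_{\rm eff}}\}$. For small $c$, the event $\mathcal A=\{d_H(Y,Y')\le\gamma m\}$ has probability at least $11/12$. On this event, $Y'$ is an admissible input to the decoder under both $\theta$ and $\theta'$.

We have $\mathbb E\|\theta-\theta'\|_1=K\epsilon/6$ and $\|\theta-\theta'\|_1\le K\epsilon$. By the triangle inequality and (11),
$$120KR\ge\mathbb E\big[\|\theta-\theta'\|_11_{\mathcal A}\big]\ge K\epsilon/12.$$
The two terms together give $R\succeq\min\{1,\eta/\sqrt{n_{\rm eff}}\}$. ∎

## Appendix A: Proofs of the Preliminary Results

### A. Proof of Lemma 1

For a uniformly random set $A$, we can write $2x(A)=\sum_ux_u+\sum_u\sigma_ux_u$ with uniform signs $\sigma_u$. By the Paley–Zygmund inequality, $|\sum_u\sigma_ux_u|\ge\|x\|_2/2$ with probability at least $3/16$. By symmetry, $|x(A)|\ge\|x\|_2/4$ with probability at least $3/32>1/12$.

These events are unions of two halfspaces in the vector $1_A$, so they form a class of VC dimension $O(b)$. For $G$ independent sets, the expected uniform deviation of their frequencies is $O(\sqrt{b/G})$. Take $C_1$ large. ∎

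### B. Proof of Lemma 2

For $|s|\le1/2$ and $a\in[0,1]$, let $z=1-a+ae^{\iota s}$. Then $\operatorname{Re}z>0$ and
$$1-as^2\le|z|^2\le1,\qquad\partial_a\arg z=\frac{\sin s}{|z|^2}.$$
So for $t\le1/T$, both characteristic functions have modulus at least $\sqrt3/2$.

Let $\vartheta(t)$ be the difference between the sums of the arguments of their factors. It is continuous and vanishes at $0$. By the sign condition, $\vartheta(1/T)\ge0.95\langle v,\mu-\mu'\rangle/T$. Hence some $t\le1/T$ has
$$\vartheta(t)=0.95\min\{1,\langle v,\mu-\mu'\rangle/T\}.$$
At this $t$, the characteristic functions differ by at least $(\sqrt3/2)\sin\vartheta(t)\ge0.7\,\vartheta(t)$. ∎

### C. Proof of Lemma 3

Centering the $Z_j$ multiplies the expression inside the modulus by a unit complex number, so it leaves $\Psi$ unchanged. Apply symmetrization and the contraction inequality to the $1$-Lipschitz functions $T\sin(\cdot/T)$ and $T(\cos(\cdot/T)-1)$. This bounds $\mathbb E\Psi$. One vector changes $\Psi$ by at most $2T/s$. This gives the last claim and, by McDiarmid's inequality, the tail bound. ∎

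### D. Proof of Lemma 4

Let $\pi_\lambda$ be the Poisson mass function. Stirling's formula gives $\pi_\lambda(u)\asymp e^{-D}/\sqrt{1+u}$, where $D=u\log(u/\lambda)-u+\lambda$. Moreover, $(\sqrt u-\sqrt\lambda)^2\le D\le(u-\lambda)^2/\lambda$. For $\lambda\ge1$ and $t=|\sqrt u-\sqrt\lambda|$, it follows that
$$\frac{e^{-t^2(2+t)^2}}{2+t}\preceq\sqrt\lambda\,\pi_\lambda(u)\preceq(1+t)e^{-t^2}.\tag{14}$$
At least $\sqrt\lambda$ integers $u$ satisfy $\lfloor\sqrt u\rfloor=\lfloor\sqrt\lambda\rfloor$, and each has $t\le1$. This gives $c_0$. Since $\mathbb E(\sqrt N-\sqrt\lambda)^2\le1$, Markov's inequality gives $C_2$.

For part 2, differentiate:
$$2MF_a'(\lambda)=\pi_\lambda(a^2-1)-\pi_\lambda((a+M)^2-1).$$
On the interval in question, the first term has $t\le C_2+1$ and the second has $t\ge M-C_2-1$. For large $M$, (14) gives $F_a'(\lambda)\succeq\lambda^{-1/2}$. Integration finishes the proof. ∎

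## Appendix B: Proof of Lemma 7

We use the following transportation inequality [17]. If $P[|f-c|>s]\le2e^{-s^2/\sigma^2}$ for some $c$ and all $s\ge0$, then every law $Q$ satisfies
$$(\mathbb E_Qf-\mathbb E_Pf)^2\preceq\sigma^2D(Q\|P).\tag{15}$$
Let $\pi_0,\pi_1$ be the two Poisson laws. For $j=0,1$, put $a_j=\mathbb E_jw$ and $Q_j=w\pi_j/a_j$, so that $\operatorname{Ent}_j(w)=a_jD(Q_j\|\pi_j)$. With $\tau=21\lambda$, split
$$N=\min\{N,\tau\}+(N-\tau)_+.$$

**The bounded part.** Under $\pi_0$, we have $\mathbb P[|N-t\lambda|>s]\le2e^{-s^2/(2(t\lambda+s))}$. The deviation of $\min\{N,\tau\}$ from $t\lambda$ is at most both $|N-t\lambda|$ and $\tau$. So (15) applies with $\sigma^2=4\tau$, and
$$\operatorname{Cov}_0(\min\{N,\tau\},w)^2/a_0\preceq\lambda\operatorname{Ent}_0(w).$$

**The tail.** Let $f=(N-\tau)_+-\mathbb E_0(N-\tau)_+$ and $\rho=\pi_0/\pi_1\le e^{3\lambda}2^{-N}$. For $j=1,2$, we have $(N-\tau)_+^j\rho\preceq e^{3\lambda}2^{-\tau}$. Integrating against $\pi_1$ gives the same bound for $\mathbb E_0(N-\tau)_+$. Hence, pointwise,
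$$|f|\rho+f^2\rho\preceq e^{6\lambda}2^{-\tau}\le e^{-8\lambda}.\tag{16}$$
Put $\beta=\log(2/\min\{1,4\lambda\})$, so that $\pi_1[N\ne0]\le2e^{-\beta}$. Under $\pi_1$, every bounded function $g$ then satisfies the hypothesis of (15) with $c=g(0)$ and $\sigma^2=4\|g\|_\infty^2/\beta$.

Suppose first that $a_1<4e^{2\lambda}a_0$. Take $g=f\rho$, which has mean zero under $\pi_1$. By (15) and (16),
$$\frac{(\mathbb E_0[fw])^2}{a_0}=\frac{a_1^2(\mathbb E_{Q_1}g)^2}{a_0}\preceq\frac{a_1}{a_0}\,e^{-16\lambda}\,\frac{\operatorname{Ent}_1(w)}\beta\preceq\frac{\operatorname{Ent}_1(w)}\beta.$$

Suppose instead that $a_1\ge4e^{2\lambda}a_0$. Then $w(0)\le e^{2\lambda}a_0\le a_1/4$, so $Q_1(0)\le\pi_1(0)/4$. Applying (15) to $1_{N=0}$ gives $D(Q_1\|\pi_1)\succeq\beta e^{-8\lambda}$. By Cauchy–Schwarz and (16),
$$\frac{(\mathbb E_0[fw])^2}{a_0}\le\mathbb E_0[f^2w]\preceq e^{-8\lambda}a_1\preceq\frac{\operatorname{Ent}_1(w)}\beta.$$

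Both $\lambda$ and $1/\beta$ are $O(1/\log(1+1/\lambda))$. Adding the two parts proves the lemma. ∎

## Appendix C: Proof of Theorem 2

We combine the chi-square calculation of [18] with Marton's coupling inequality [19]. If $\gamma>\sqrt{2^l/m}$, the missing term is at most $\gamma\sqrt{k/2^l}$, which [2] already covers. So assume $0<\gamma\le\sqrt{2^l/m}$, and put
$$\epsilon^2=\min\Big\{1,\ \frac{\gamma k}{15\sqrt{2^lm}}\Big\}.$$
Let $s(2i-1)=e_i$ and $s(2i)=-e_i$ in $\mathbb R^{\lfloor k/2\rfloor}$, with $s(k)=0$ if $k$ is odd. For a sign vector $z$, let $p_z(u)=(1+\epsilon\langle z,s(u)\rangle)/k$. Its total variation distance from uniform is at least $\epsilon/3$.

Fix $U$. Let $Q$ be the product law of the messages under the uniform distribution, and let $P$ be their law under $p_z$, averaged over uniform $z$. Under the uniform distribution, let $H_j$ be the covariance matrix of $\mathbb E[s(X_j)\mid Y_j]$, where $X_j$ is the sample of terminal $j$.

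The matrix $H_j$ has operator norm at most $2/k$ and rank at most $2^l$. So $H=\sum_jH_j$ satisfies $\epsilon^2\|H\|_{\rm op}\le2/15$ and $\|H\|_F^2\le4m^22^l/k^2$. For independent sign vectors $z,z'$,
$$1+\chi^2(P\|Q)=\mathbb E\prod_j(1+\epsilon^2z^\top H_jz')\le\mathbb Ee^{\epsilon^2z^\top Hz'}\le\det(I-\epsilon^4H^2)^{-1/2}\le e^{\epsilon^4\|H\|_F^2}.$$
The second inequality replaces $z'$ and then $z$ by standard Gaussian vectors, using $\cosh a\le e^{a^2/2}$. Therefore $D(P\|Q)\le4\epsilon^4m^22^l/k^2$.

Since $Q$ is a product, Marton's inequality provides a coupling of $Y\sim P$ and $Y'\sim Q$ with
$$\mathbb E\,d_H(Y,Y')\le\sqrt{mD(P\|Q)/2}<\gamma m/10.$$
The adversary draws $Y'$ given $(U,Y)$ and substitutes it whenever its budget allows. A test that accepts the uniform distribution with probability at least $0.9$ then accepts some $p_z$ with probability at least $0.8$. Hence $\varepsilon_*\ge\epsilon/3$, which is the missing term. ∎
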